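\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{Thm}{Theorem}
\newtheorem{Coro}{Corollary}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks
\title{\bfseries Smoothed Conformal Testing with Dependent Auxiliary Uniforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Tie-block smoothing uses one auxiliary uniform per hypothesis. Each smoothed null $p$-value is exact however these uniforms are coupled, so one might share or stratify them. We ask which couplings preserve the Benjamini--Hochberg bound $\FDR\le\pi_0\alpha$. If the bound holds at even one level $\alpha$, then for every $v$ the events $\{U_j\le v\}$ must be mutually independent. This excludes antithetic and Latin hypercube draws, and all dependent draws that are Gaussian-coupled, conditionally i.i.d., or positively regression dependent. Some dependent couplings do preserve the bound, but each has a smaller rejection probability than independence on some data set. We also determine the cost of positive regression dependence. Without ties, the sharp inflation factor is an explicit function of $\alpha(n+1)$, where $n$ is the calibration size, and its maximum is $1.17648\ldots$. With ties and $m$ tests, the worst factor is asymptotic to $\sqrt{\log\min\{m,\alpha(n+1)\}}$. A single common draw is extremal in both cases.
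\end{abstract}

\section{Introduction}\label{sec:intro}
Consider $m$ hypotheses with true-null set $\cH_0$, and put $\pi_0=|\cH_0|/m$. A procedure making $R$ rejections, of which $V$ are false, has false discovery rate $\FDR=\EE[V/(R\vee1)]$. The Benjamini--Hochberg (BH) procedure at level $\alpha\in(0,1)$ sets
\[
 q_k=\alpha k/m,\qquad R=\max\bigl(\{k:p_{(k)}\le q_k\}\cup\{0\}\bigr),
\]
and rejects the hypotheses with $p_j\le q_R$ \citep{bh}. The guarantee $\FDR\le\pi_0\alpha$ extends from independent $p$-values to those with positive regression dependence on the nulls (PRDS). Under arbitrary dependence the bound is multiplied by $H_m=\sum_{k\le m}1/k$ \citep{by}, and this factor can be attained \citep{guorao}.

Conformal $p$-values compare each test score with $n$ calibration scores. They are PRDS for independent continuous scores \citep{bates}, but they are discrete. Tie-block smoothing makes a null value exactly uniform by means of an auxiliary uniform variable \citep{vovk}. \citet{dengfu} prove that BH keeps its guarantee after smoothing, even with atoms, if the uniforms are mutually independent and independent of the scores. They also show that the guarantee can fail when the uniforms are assigned by score order. That assignment destroys the validity of individual $p$-values.

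We examine their other assumption, mutual independence. Dropping it leaves every null value exact, and there are practical reasons to do so. A common draw gives equal scores equal decisions, while stratified draws can reduce the noise added by randomization. The robustness of BH suggests that positively dependent draws, at least, should be harmless.

The closest earlier discussion we know is a concluding remark of \citet{habiger} on discrete tests. It notes that a single draw could serve all hypotheses and leaves the validity of that choice undecided. \citet{xuramdas} use a single draw to improve procedures designed for arbitrary dependence, which is a different construction. The bounds of \citet{su} and \citet{chi} impose dependence conditions on the $p$-values themselves. For independent scores, a common draw gives $p$-values that are independent given that draw and the calibration sample. \citet{lizhang} find the sharp FDR bound under such conditional independence, and with one null their factor is still $H_m$.

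We show that mutual independence is nearly necessary. BH control forces the uniforms to be independent at every common threshold, and any remaining dependence loses rejections on some data set. In particular, among PRDS couplings only independence preserves control. The failure under positive dependence is nevertheless much smaller than the general bounds allow. We replace $H_m$ by the sharp constant $1.17648\ldots$ without ties, and by $2+\sqrt{\log m}$, with sharp leading term, when ties are allowed.

Section~\ref{sec:safe} gives the necessary conditions and their consequences for power. Section~\ref{sec:common} presents exact calculations for a common draw. Section~\ref{sec:cost} states the sharp inflation bounds, and Section~\ref{sec:discussion} lists what remains open. All proofs are in the appendices.

\section{Dependent allocation and FDR control}\label{sec:safe}
\subsection{Definition and exact validity}
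Let $\bC=(C_1,\ldots,C_n)$ and $\bS=(S_1,\ldots,S_m)$ be the calibration and test scores, with large values counting against the null. As in \citet{dengfu}, we assume throughout that
\begin{equation}\label{eq:exch}
 (\bC,\bS_{\cH_0})\ \text{is exchangeable conditional on}\ \bS_{\cH_0^c}.
\end{equation}
An \emph{allocation} is a random vector $\bU=(U_1,\ldots,U_m)$ that has $\Unif(0,1)$ marginals and is independent of the scores. Its coordinates may be dependent. Put
\[
 N=n+1,\qquad L=\alpha N,\qquad \beta=L/m.
\]
With $A_j=\#\{r:C_r>S_j\}$ and $E_j=\#\{r:C_r=S_j\}$, the tie-block values are
\begin{equation}\label{eq:tb}
 Q_j=\frac{A_j+(E_j+1)U_j}{N}.
\end{equation}
All FDRs below refer to BH applied to $\bQ=(Q_1,\ldots,Q_m)$. On the scale of $N\bQ$, the $k$th critical value is $\beta k$. Since $Q_j$ involves only one coordinate of $\bU$, every null $Q_j$ is uniform under every allocation \citep[Proposition~1]{dengfu}.

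An allocation is \emph{safe at level $\alpha$} if $\FDR\le\pi_0\alpha$ for every $n$, every $\cH_0$, and every score distribution satisfying (\ref{eq:exch}). The independent allocation is safe at all levels \citep[Corollary~1]{dengfu}.

We call $\bU$ \emph{positively dependent} if it is PRDS in every coordinate. That is, for each $i$ and each increasing measurable set $D$, the function $u\mapsto\PP(\bU\in D\mid U_i=u)$ has a nondecreasing version. Examples are the \emph{common draw} $U_1=\cdots=U_m$, independent draws shared within fixed groups, and Gaussian copulas with nonnegative correlations.

\subsection{Necessary conditions for BH control}
Write $U_J^*=\max_{j\in J}U_j$, with $U_\emptyset^*=0$. Call $\bU$ \emph{levelwise independent} if, for each fixed $v$, the events $\{U_j\le v\}$ are mutually independent. Equivalently, $\PP(U_J^*\le v)=v^{|J|}$ for all nonempty finite $J$ and all $v\in[0,1]$.

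\begin{Thm}[Necessity of levelwise independence]\label{thm:rigid}
Suppose $\bU$ is safe at some level $\alpha\in(0,1)$. For all disjoint nonempty sets $J_1,\ldots,J_s$ and all $v_1,\ldots,v_s\in[0,1]$,
\begin{equation}\label{eq:orthant}
 \PP\bigl(U_{J_h}^*>v_h\text{ for }h=1,\ldots,s\bigr)\ge\prod_{h=1}^s\bigl(1-v_h^{|J_h|}\bigr).
\end{equation}
Moreover, $\bU$ is levelwise independent.
\end{Thm}

Appendix~\ref{app:rigid} proves the theorem using only i.i.d.\ calibration and null scores and fixed alternative scores. The null distribution has small atoms placed at the BH critical values. If the number of tests may vary, atoms are not needed.

\begin{Thm}[Necessity with continuous null scores]\label{thm:cont}
Let $U_1,U_2,\ldots$ be uniform variables, and fix $\alpha\in(0,1)$. Suppose that, for all $m$ and $n$, the allocation $(U_1,\ldots,U_m)$ gives $\FDR\le\pi_0\alpha$ whenever the calibration and null scores are i.i.d.\ $\Unif(0,1)$ and the alternative scores are constants. Then the sequence is levelwise independent.
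\end{Thm}

The proof is in Appendix~\ref{app:cont}. In the usual dependence classes, these conditions leave only independence.

\begin{Coro}[Excluded classes]\label{cor:classes}
A levelwise independent allocation has independent coordinates if it is positively dependent, has a Gaussian copula, or is conditionally i.i.d. A safe allocation has independent coordinates if it is negatively upper orthant dependent, that is, if $\PP(U_j>v_j\text{ for all }j)\le\prod_j(1-v_j)$ on $[0,1]^m$.
\end{Coro}

Appendix~\ref{app:cors} gives the argument. Antithetic pairs and Latin hypercube samples fail levelwise independence at $v=1/2$ and $v=1/m$, respectively. Pairwise independence is also insufficient. If $U_3=U_1+U_2\bmod1$ with $U_1,U_2$ independent, then $\PP(U_{\{1,2,3\}}^*\le v)=v^2/2\ne v^3$ for $0<v<1/2$.

Levelwise independence also restricts variance reduction. When all $E_j=0$, the tests with the same $A_j$ are compared with a threshold $t$ at the same value of their uniforms. Given the scores, $\#\{j:Q_j\le t\}$ therefore has the same distribution under every safe allocation. No safe allocation can reduce the variance of the empirical distribution function computed by \citet[Section~5.1]{dengfu}.

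\subsection{Safe dependent allocations and their limitations}
The conclusion of Theorem~\ref{thm:rigid} cannot be strengthened to full independence.

\begin{Pro}[A safe dependent allocation]\label{prop:example}
Let $m\ge2$ and $d(x)=(0.05-|x|)_+$. Suppose
\[
 \PP(U_1\le u,U_2\le v)=uv+d(u-0.6)\,d(v-0.4),
\]
and let the remaining coordinates be independent uniforms, independent of $(U_1,U_2)$. Then $\bU$ is safe at every level.
\end{Pro}

Appendix~\ref{app:example} verifies this example. No such allocation improves uniformly on independence.

\begin{Coro}[Loss of rejections]\label{cor:power}
Let $\bU$ be safe at level $\alpha$. The following probabilities are conditional on the scores.
\begin{enumerate}
\item[(a)] If $\alpha(n+1)\ge m$ and all $E_j=0$, each hypothesis is rejected with probability at most that under independent allocation.
\item[(b)] If the coordinates of $\bU$ are dependent, there is a data set on which the probability of any rejection is strictly smaller than under independent allocation.
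\end{enumerate}
\end{Coro}

Both statements follow from (\ref{eq:orthant}); see Appendix~\ref{app:cors}.

\section{Failure of the common draw}\label{sec:common}
The common draw can fail with three tests, continuous null scores, and a conventional level.

\begin{Pro}[Three-test failure]\label{prop:three}
Let $n=29$, $m=3$, and $\alpha=0.05$. Let the calibration scores and the only null score be i.i.d.\ $\Unif(0,1)$, and let the alternative scores be $2$ and $14/15$. The common draw gives
\[
 \frac{\FDR}{\pi_0\alpha}=1+\frac16\binom{30}{2}\frac{14^{28}}{15^{30}}=1.046\ldots.
\]
\end{Pro}

A simulation with continuous scores under the complete null would not detect the problem.

\begin{Pro}[Exactness under the complete null]\label{prop:simes}
If all hypotheses are null and all $n+m$ scores are almost surely distinct, the common draw gives $\FDR=\alpha$ for every $n$, $m$, and $\alpha$.
\end{Pro}

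Appendix~\ref{app:common} proves both propositions. The second is an application of the cyclic argument behind ballot theorems \citep{takacs}.

\section{What positive dependence can cost}\label{sec:cost}
\subsection{A sharp constant without ties}
Let $y_*=2.1180\ldots$ be the root of $y^4=18(y-1)$ in $(2,3)$, and put
\[
 \phi(x)=4-x-\frac2x,\qquad \psi(y)=7-2\sqrt{2(y-1)}-\frac6y.
\]
Define
\[
 \kappa(L)=
 \begin{cases}
 1,&L\le1,\\
 \phi(\min\{L,\sqrt2\}),&1<L\le2,\\
 \psi(\min\{L,y_*\}),&L>2.
 \end{cases}
\]
This function is continuous and nondecreasing, with maximum $\kappa_*=\psi(y_*)=1.17648\ldots$.

\begin{Thm}[Inflation without ties]\label{thm:kappa}
If $\bU$ is positively dependent and the calibration and null scores are almost surely distinct, then
\[
 \FDR\le\kappa\bigl(\alpha(n+1)\bigr)\,\pi_0\alpha.
\]
For every $n\ge1$ and $\alpha\le1/2$, no smaller factor is valid for all $m$ and all such score distributions, even for the common draw.
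\end{Thm}

For $\alpha\le1/2$, positive dependence is thus harmless exactly when $\alpha$ does not exceed the smallest ordinary conformal value $1/(n+1)$. Running BH at level $\alpha/\kappa_*$, about $0.85\alpha$, restores the bound $\pi_0\alpha$ for all $n$ and $m$.

\subsection{Unbounded inflation with atoms}
Ties create randomization intervals of very different lengths. A common draw can then increase the FDR at many scales at once.

\begin{Thm}[Inflation with ties]\label{thm:sqrt}
Put $M=\min\{m,\alpha(n+1)\}\vee1$. If $\bU$ is positively dependent, then
\[
 \FDR\le\bigl(2+\sqrt{\log M}\bigr)\pi_0\alpha.
\]
Conversely, for $\alpha\le1/2$ there are models with i.i.d.\ calibration and null scores in which the common draw gives $\FDR\ge(1-o(1))\sqrt{\log M}\,\pi_0\alpha$, with $\pi_0>0$. The error term tends to zero as $M\to\infty$, uniformly in $n$, $m$, and $\alpha$.
\end{Thm}

Appendices~\ref{app:upper} and \ref{app:lower} prove the upper and lower bounds of both theorems. The extremal models have one null. At small levels they extend to models in which almost all hypotheses are null, so the same factors apply to the nominal level.

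\begin{Coro}[Failure of the nominal bound]\label{cor:nominal}
For the common draw, the supremum of $\FDR/\alpha$ over $n$, $m$, $\alpha$, and the models of Theorem~\ref{thm:kappa} is $\kappa_*$. When ties are allowed, the supremum for a given $m$ is asymptotic to $\sqrt{\log m}$ as $m\to\infty$.
\end{Coro}

The proof is in Appendix~\ref{app:nominal}.

\section{Discussion}\label{sec:discussion}
Positive dependence of the auxiliary uniforms does not pass to the smoothed $p$-values. When a null value moves upward across the boundary between two randomization intervals, its uniform drops from one to zero. Positively coupled uniforms tend to drop with it, so other $p$-values can move downward. Theorems~\ref{thm:kappa} and \ref{thm:sqrt} give the largest total effect of these reversals. Theorem~\ref{thm:rigid} shows that negative dependence does not avoid the failure.

We have not settled three questions. The first is whether (\ref{eq:orthant}) is sufficient for safety. The second is whether Corollary~\ref{cor:power}(a) remains true when $\alpha(n+1)<m$. The third concerns the extremal model for Theorem~\ref{thm:kappa}, which is exchangeable but not i.i.d. For i.i.d.\ continuous null scores, our results only place the best constant between $1.046$ and $\kappa_*$.

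\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\section{Necessary conditions for FDR control}
Let $R_i^0$ be the BH count after $Q_i$ is replaced by zero. We use the standard leave-one-out identity \citep[see, for example,][]{fz}
\begin{equation}\label{eq:loo}
 \frac{\ind\{i\text{ is rejected}\}}{R\vee1}=\frac{\ind\{Q_i\le q_{R_i^0}\}}{R_i^0}.
\end{equation}
It expresses the excess FDR through covariances. General identities of that kind appear in \citet{sun} and \citet{lizhang}. The constructions below isolate individual covariances of the allocation.

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}
\begin{proof}
By continuity, assume that every $v_h$ lies in $(0,1)$. Put $k_h=|J_1|+\cdots+|J_h|$. Choose $0<f_h<\min\{\alpha/(2m),1-\alpha\}$, and let
\[
 I_h=[\,q_{k_h}-v_hf_h,\ q_{k_h}+(1-v_h)f_h\,].
\]
These are disjoint subintervals of $(0,1)$, each containing exactly one critical value. Generate a score from a uniform variable $Y$ by returning $-q_{k_h}$ if $Y\in I_h$, and $-Y$ if $Y$ lies in none of the intervals. Fix $i\in J_1$ as the only null, and generate $S_i$ and the calibration scores independently in this way. Give each alternative in $J_h$ the score $-q_{k_h}$, and all other alternatives the score $-2$.

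Let $n\to\infty$. By the law of large numbers, $Q_j$ converges almost surely to $q_{k_h}+f_h(U_j-v_h)$ when $S_j=-q_{k_h}$, and to $1$ when $S_j=-2$. If $S_i$ is not an atom, $Q_i$ converges to the variable $Y$ that generated it. Almost surely no limit equals a critical value, so the rejection set converges. For the limiting vector,
\[
 R_i^0=\max\bigl(\{1\}\cup\{k_h:U^*_{J_h\setminus\{i\}}\le v_h\}\bigr),
\]
which depends on neither $Y$ nor the $f_h$. Averaging over $Y$ gives
\[
 \PP(Q_i\le q_{k_h}\mid\bU)=q_{k_h}+f_h(\ind\{U_i\le v_h\}-v_h),
\]
while $\PP(Q_i\le q_k\mid\bU)=q_k$ for every other $k$. By (\ref{eq:loo}) and bounded convergence,
\[
 \lim_{n\to\infty}\FDR=\frac\alpha m+\sum_{h=1}^s\frac{f_h}{k_h}\,
 \EE\bigl[(\ind\{U_i\le v_h\}-v_h)\ind\{R_i^0=k_h\}\bigr].
\]
Safety makes the sum nonpositive. Sending $f_2,\ldots,f_s$ to zero shows that its first term is nonpositive.

Let $\cE=\{U_{J_h}^*>v_h\text{ for all }h\ge2\}$. Since $\{R_i^0=k_1\}=\{U^*_{J_1\setminus\{i\}}\le v_1\}\cap\cE$, we have shown that
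\[
 \PP(U_{J_1}^*\le v_1,\ \cE)\le v_1\,\PP(U^*_{J_1\setminus\{i\}}\le v_1,\ \cE).
\]
Repeat with $J_1\setminus\{i\}$ in place of $J_1$ until the set is empty. The result is
\[
 \PP(U_{J_1}^*>v_1,\ \cE)\ge(1-v_1^{|J_1|})\PP(\cE),
\]
and induction on $s$ proves (\ref{eq:orthant}).

For levelwise independence, suppose $\PP(U_J^*\le v)=v^{|J|}$, as is true for singletons, and let $i\notin J$. Applying (\ref{eq:orthant}) to the single set $J\cup\{i\}$ gives $\PP(U^*_{J\cup\{i\}}\le v)\le v^{|J|+1}$. Applying it to the two sets $\{i\}$ and $J$ gives
\[
 1-v-v^{|J|}+\PP(U^*_{J\cup\{i\}}\le v)\ge(1-v)(1-v^{|J|}),
\]
which is the reverse inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cont}}\label{app:cont}
\begin{proof}
Fix a set $J$ of size $k\ge1$ and an index $i\notin J$. Define
\[
 c(u,v)=\PP(U_i\le u,\ U_J^*\le v)-u\,\PP(U_J^*\le v).
\]
This function is continuous and vanishes on the boundary of the unit square. Extend it continuously to the plane, with period one in each argument.

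Fix an integer $r\ge1$. Take $m\ge r+k$ large enough to contain $J\cup\{i\}$, and take $n$ with $\beta>1$ and $L\le n$. Let $i$ be the only null. Give the tests in $J$ a score $z\in(0,1)$, give $r-1$ other tests the score $2$, and give the rest the score $-1$. Tests with score $2$ have $NQ_j<\beta$, and tests with score $-1$ have $NQ_j>L$ almost surely. Put
\[
 x=\beta r,\qquad y=\beta(r+k),\qquad b=\lfloor y\rfloor\le n.
\]
Condition on the multiset $\{C_1,\ldots,C_n,S_i\}$, and let $Z$ count its elements above $z$. Then $A_i$ is uniform on $\{0,\ldots,n\}$.

If $Z\ge b+2$, every $j\in J$ has $NQ_j\ge b+1>y$. Thus $R_i^0=r$, and the conditional FDR is $x/(Nr)=\alpha/m$.

Suppose $Z=b+1$. When $A_i\le b$, every $j\in J$ has $NQ_j=b+U_j$. Since $y-\beta<b$, we have $R_i^0=r+k$ on $\cE=\{U_J^*\le y-b\}$ and $R_i^0=r$ otherwise. When $A_i>b$, we have $NQ_i>y$, and the null is not rejected. In both cases the false discovery proportion is
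\[
 \frac{\ind_\cE\,\ind\{NQ_i\le y\}}{r+k}+\frac{\ind_{\cE^c}\,\ind\{NQ_i\le x\}}r.
\]
For $0\le t<N$, averaging $\ind\{NQ_i\le t\}$ over $A_i$ gives $(\lfloor t\rfloor+\ind\{U_i\le t-\lfloor t\rfloor\})/N$. The conditional FDR is therefore $(\alpha/m)(1+\Delta)$, where
\[
 \Delta=\frac{c(y,y)}y-\frac{c(x,y)}x.
\]
The conditional FDR is nonnegative when $Z\le b$, so the assumed bound implies
\[
 \Delta\,\PP(Z=b+1)\le\PP(Z\le b).
\]
Here $Z\sim\mathrm{Bin}(N,1-z)$, so $\PP(Z\le b)/\PP(Z=b+1)\to0$ as $z\downarrow0$. Hence $\Delta\le0$.

The permitted values of $\beta=\alpha N/m$ are dense in $(1,\infty)$. By continuity, $\Delta\le0$ for every real $\beta>1$ and every $r$. Given $u,v\in(0,1)$, put $\beta_0=2+(v-u)/k>1$, and take $\beta=(\lfloor\beta_0r\rfloor+u)/r$. Then $x=u$ modulo one. As $r\to\infty$, we have $\beta\to\beta_0$, $y/x\to1$, and $y=x+k\beta\to v$ modulo one. Multiplying $\Delta\le0$ by $y$ and passing to the limit yields
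\begin{equation}\label{eq:diag}
 c(v,v)\le c(u,v).
\end{equation}

Suppose inductively that $\PP(U_J^*\le v)=v^k$ for all $v$ and all sets of size $k$. Let $|I|=k+1$ and $G(v)=\PP(U_I^*\le v)$. For $u>v$ and $i\in I$, inequality (\ref{eq:diag}) gives
\[
 \PP(v<U_i\le u,\ U^*_{I\setminus\{i\}}\le v)\ge(u-v)v^k.
\]
These $k+1$ events are disjoint and contained in $\{v<U_I^*\le u\}$. Thus $G(u)-G(v)\ge(k+1)v^k(u-v)$. Summing over increasingly fine partitions shows that $G(v)-v^{k+1}$ is nondecreasing. It is continuous and vanishes at $0$ and $1$, so it vanishes identically.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:classes} and \ref{cor:power}}\label{app:cors}
We use the following form of the theorem of \citet{strassen}. If two laws on a Euclidean space satisfy $\mu(D)\le\nu(D)$ for every increasing measurable set $D$, there are vectors $\mathbf X\sim\mu$ and $\mathbf X'\sim\nu$ with $\mathbf X\le\mathbf X'$ coordinatewise. A finite chain of such laws can be coupled by repeating this step.

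\begin{proof}[Proof of Corollary~\ref{cor:classes}]
Suppose $\bU$ is positively dependent, and let $i\ne j$. The nondecreasing function $u\mapsto\PP(U_j>v\mid U_i=u)$ has the same average on $(0,v)$ and $(v,1)$, so it is constant. Thus $U_j$ is independent of $U_i$. For $w\in(0,1)$, couple the laws of $\bU_{-i}$ given $U_i\le w$ and given $U_i>w$ monotonically. Corresponding coordinates are ordered and have the same law, so they agree almost surely. Hence each $U_i$ is independent of $\bU_{-i}$.

For a Gaussian copula with correlations $\rho_{ij}$,
\[
 \PP(U_i\le1/2,\ U_j\le1/2)=\frac14+\frac{\arcsin\rho_{ij}}{2\pi},
\]
which forces $\rho_{ij}=0$. If the coordinates are conditionally i.i.d.\ with random distribution function $H$, the covariance of $\ind\{U_i\le v\}$ and $\ind\{U_j\le v\}$ is the variance of $H(v)$. Hence $H(v)=v$ almost surely for every $v$. Finally, negative upper orthant dependence and (\ref{eq:orthant}) for singletons show that the joint survival function is a product.
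\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
For (a), put $G_b=\{j:A_j=b\}$ and $K_b=\#\{j:A_j\le b\}$. The values $NQ_j$ in $G_b$ lie in $(b,b+1)$ almost surely. If one of them satisfies the BH inequality at a rank $k<K_b$, then $\beta K_b\ge\beta k+1>b+1$, so rank $K_b$ satisfies it as well. A test in $G_b$ is therefore unrejected exactly when $U^*_{G_a}>\beta K_a-a$ for every nonempty $G_a$ with $a\ge b$. Apply (\ref{eq:orthant}), with the thresholds truncated to $[0,1]$.

For (b), dependence and (\ref{eq:orthant}) give a point of $(0,1)^m$ at which
\[
 \PP(U_j>v_j\text{ for all }j)>\prod_j(1-v_j).
\]
Use the calibration law of Appendix~\ref{app:rigid} with $J_j=\{j\}$, and set $S_j=-q_j$ for every $j$. As $n\to\infty$, the conditional probability of no rejection tends almost surely to the left side under $\bU$, and to the right side under independence. The strict inequality therefore holds for some finite calibration sample.
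\end{proof}

\section{Upper bounds on the FDR}\label{app:upper}
\subsection{The contribution of one null}
We use the conditioning and monotonicity argument of \citet[Appendix~B.1]{dengfu}. Fix $i\in\cH_0$, and condition on $\bS_{-i}$ and the multiset $\{C_1,\ldots,C_n,S_i\}$. Number the distinct levels of this multiset from the largest downward. Let $g_a$ be their multiplicities, and put $B_a=g_1+\cdots+g_a$, with $B_0=0$. By (\ref{eq:exch}), $S_i$ is at level $a$ with probability $g_a/N$, and then
\[
 NQ_i=B_{a-1}+g_aU_i.
\]
For fixed $\bU$, the whole vector $\bQ$ is nondecreasing in $a$. Indeed, increasing $a$ replaces a calibration score by a larger one. For $j\ne i$, that score contributes $0$, $U_j$, or $1$ to $NQ_j$ according as it is below, equal to, or above $S_j$. For fixed $a$, the vector $\bQ$ is also nondecreasing in $\bU$.

Write $(\alpha/m)\Phi_i$ for the conditional expectation of $\ind\{i\text{ is rejected}\}/(R\vee1)$. A uniform bound on $\Phi_i$ is a bound on $\FDR/(\pi_0\alpha)$. The first lemma is the usual BH argument in this notation.

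\begin{Lem}\label{lem:indep}
If $U_i$ is independent of $\bU_{-i}$, then $\Phi_i\le1$.
\end{Lem}
\begin{proof}
Fix $\bU_{-i}$. The variable $x=NQ_i$ is uniform on $(0,N)$, and $T(x)=\beta R$ is a nonincreasing function of it. The null is rejected on $\{x\le T(x)\}$. This is an interval with endpoints $0$ and some $x_*$, and $T\ge x_*$ on it. Hence $\Phi_i$ is an average of integrals $\int_0^{x_*}dx/T(x)\le1$.
\end{proof}

\begin{Lem}\label{lem:stair}
If $\bU$ is positively dependent, then $\Phi_i$ is at most the supremum of
\begin{equation}\label{eq:stair}
 \Sigma=\sum_{j=0}^s(u_j-u_{j+1})\frac{B_{a_j}}{t_j},\qquad
 t_j=\max\{\beta,\ B_{a_j-1}+g_{a_j}u_j\},
\end{equation}
over $s\ge0$, levels $a_0<\cdots<a_s$, and numbers $1\ge u_0>\cdots>u_s>u_{s+1}=0$ for which every $t_j\le L$.
\end{Lem}
\begin{proof}
The finitely many numbers $(\beta k-B_{a-1})/g_a$ divide $(0,1]$ into left-open, right-closed intervals. For given $a$ and $\bU_{-i}$, the rejection set depends on $U_i$ only through its interval. By positive dependence, the laws of $\bU_{-i}$ given the successive intervals are stochastically increasing. Couple them monotonically, and let $\mathbf W(u)$ be the coupled vector for the interval containing $u$. Let $T_a(u)$ be the value of $\beta R$ at level $a$ when $U_i=u$ and $\bU_{-i}=\mathbf W(u)$. Then
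\[
 \Phi_i=\EE\int_0^1\sum_a\frac{g_a\ind\{B_{a-1}+g_au\le T_a(u)\}}{T_a(u)}\,du,
\]
with $0/0=0$, where the expectation is over the coupling.

Fix the path $\mathbf W$. The function $T_a(u)$ is nonincreasing in both arguments. Hence the indicator equals one exactly for $a\le a(u)$, where $a(u)$ is nonincreasing and constant on each interval of the partition. If $a(u)\equiv0$, the integral vanishes. Otherwise let $a_0<\cdots<a_s$ be its positive values, with $a_j$ taken on $(u_{j+1},u_j]$. The null is rejected at $(a_j,u_j)$, so $t_j\le T_{a_j}(u_j)\le L$. For $u\le u_j$ and $a\le a_j$, monotonicity gives $T_a(u)\ge t_j$. The integrand is therefore at most $B_{a_j}/t_j$ on $(u_{j+1},u_j]$.
\end{proof}

Since $t_j\ge u_jB_{a_j}$, every term of (\ref{eq:stair}) is at most one. The term with $j=0$ is at most $1-u_1/u_0\le1-u_1$.

\subsection{Upper bound in Theorem~\ref{thm:kappa}}
\begin{proof}
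Here $B_a=a$ and $a_j\ge j+1$. Thus $j+u_j\le L$ and
\[
 \frac{B_{a_j}}{t_j}\le\frac{a_j}{a_j-1+u_j}\le\frac{j+1}{j+u_j}.
\]
If $s=0$, then $\Sigma\le1$. If $s=1$, put $x=1+u_1\le L$. Then
\[
 \Sigma\le(2-x)+\frac{2(x-1)}x=\phi(x)\le\kappa(L),
\]
because $\phi$ increases up to $\sqrt2$ and then decreases.

Suppose $s\ge2$, and also put $y=2+u_2\le\min\{L,3\}$. The first two terms sum to at most
\[
 4-x-\frac{2(y-1)}x\le4-2\sqrt{2(y-1)}.
\]
For $j\ge3$ and $u\le u_j$, we have $(j+1)/(j+u_j)\le4/(3+u)$. Consequently,
\begin{equation}\label{eq:ybound}
 \Sigma\le4-2\sqrt{2(y-1)}+\int_0^{y-2}\max\Bigl\{\frac3y,\frac4{3+u}\Bigr\}\,du.
\end{equation}
For $y\le9/4$, the right side equals $\psi(y)$. The derivative of $\psi$ has the sign of $18(y-1)-y^4$, so $\psi$ increases on $[2,y_*]$ and decreases on $[y_*,3]$. Hence $\Sigma\le\kappa(L)$.

For $9/4\le y\le3$, the right side of (\ref{eq:ybound}) equals
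\[
 3-2\sqrt{2(y-1)}+\frac3y+4\log\frac{4y}9.
\]
Its derivative $(4y-3)/y^2-\sqrt{2/(y-1)}$ is nonpositive, because
\[
 2y^4-(4y-3)^2(y-1)=(3-y)\{3-2y(y^2-5y+5)\}
\]
and $y^2-5y+5<0$ on $[2,3]$. Thus $\Sigma\le\psi(9/4)\le\kappa_*$. In this case $L>y_*$, so $\kappa_*=\kappa(L)$.
\end{proof}

\subsection{Upper bound in Theorem~\ref{thm:sqrt}}
\begin{proof}
If $s\le1$, then $\Sigma\le2$. Suppose $p=s-1\ge1$, and put $w_j=\min\{1,t_j/B_{a_j}\}\ge u_j$. The definition of $t_j$ gives $t_{j+1}\ge\max\{t_j,B_{a_j}\}$. Hence $1/w_j\le t_{j+1}/t_j$ and $t_1\ge\max\{\beta,1\}$, so
\begin{equation}\label{eq:budget}
 \prod_{j=1}^p\frac1{w_j}\le\frac{t_s}{t_1}\le\frac L{\max\{\beta,1\}}\le M.
\end{equation}
Arrange $w_1,\ldots,w_p$ as $z_1\ge\cdots\ge z_p$, and set $z_0=1$. For $u\in(0,1]$, let $h(u)$ be the reciprocal of the smallest $z_l$ that is at least $u$. Then $h\ge1$ everywhere, and $h\ge1/w_j\ge B_{a_j}/t_j$ on $(u_{j+1},u_j]$ for $1\le j\le p$. Bounding the first term of $\Sigma$ by $1-u_1$ and the last by one gives
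\[
 \Sigma\le1+\int_0^1h(u)\,du=2+\sum_{k=1}^p(1-\rho_k),\qquad \rho_k=\frac{z_{p+1-k}}{z_{p-k}}\in(0,1].
\]
By (\ref{eq:budget}), $\sum_kk\log(1/\rho_k)=\sum_l\log(1/z_l)\le\log M$.

Put $\chi(\theta)=1-\theta+\theta\log\theta$ for $0<\theta\le1$, and $\chi(\theta)=0$ for $\theta>1$. Maximizing over $\rho\in(0,1]$ shows that
\[
 1-\rho\le\theta\log(1/\rho)+\chi(\theta).
\]
The function $\chi$ is nonincreasing and has integral $1/4$. For any real $K>0$, taking $\theta=k/K$ in the $k$th term yields
\[
 \sum_{k=1}^p(1-\rho_k)\le\frac{\log M}K+\frac K4.
\]
The infimum over $K$ is $\sqrt{\log M}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}
\begin{proof}
Put $c(u,v)=d(u-0.6)d(v-0.4)\ge0$. The stated law has density $1+d'(u-0.6)d'(v-0.4)\ge0$ and uniform marginals. Lemma~\ref{lem:indep} covers every null $i\ge3$.

Fix all scores, and let $\varphi_j(t)$ be the conditional probability that $Q_j\le t$. We claim that
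\begin{equation}\label{eq:miss}
 c(\varphi_1(t),\varphi_2(t))=0\quad\text{for every }t.
\end{equation}
Otherwise $u=\varphi_1(t)\in(0.55,0.65)$ and $v=\varphi_2(t)\in(0.35,0.45)$. For a fixed uniform, (\ref{eq:tb}) is nonincreasing in the test score. Thus $u>v$ forces $S_1>S_2$, and hence $A_2\ge A_1+E_1$. From $Nt=A_1+(E_1+1)u=A_2+(E_2+1)v$ we obtain
\[
 (E_1+1)(1-u)+(E_2+1)v=A_1+E_1+1-A_2.
\]
The right side is a positive integer and is at most one. The left side is below $0.9$ if $E_1=E_2=0$, and above $1.05$ otherwise. This contradiction proves (\ref{eq:miss}).

Now also fix $U_3,\ldots,U_m$. Let $k$ and $k'$ be the BH counts when $(Q_1,Q_2)$ is replaced by $(0,0)$ and $(0,1)$, respectively. Raising an unrejected value does not change the count, so two applications of (\ref{eq:loo}) give
\[
 \frac{\ind\{1\text{ is rejected}\}}{R\vee1}
 =\frac{\ind\{Q_1\le q_k,\ Q_2\le q_k\}}k+\frac{\ind\{Q_1\le q_{k'},\ Q_2>q_k\}}{k'}.
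\]
Its expectation minus its expectation under independence equals
\[
 \frac{c(\varphi_1(q_k),\varphi_2(q_k))}k-\frac{c(\varphi_1(q_{k'}),\varphi_2(q_k))}{k'},
\]
which is nonpositive by (\ref{eq:miss}). The same calculation applies to test $2$. By Lemma~\ref{lem:indep} for the independent allocation, each of these tests contributes at most $\alpha/m$ when it is null.
\end{proof}

\section{Extremal models for the common draw}\label{app:lower}
Write $U$ for the common draw.

\subsection{Sharpness in Theorem~\ref{thm:kappa}}\label{app:lowerk}
\begin{proof}
For $L\le1$, a single null test has $\FDR=\alpha$. Suppose $L>1$, and note that $\alpha\le1/2$ implies $L\le n$. Put $x_0=1$. If $L\le2$, let $s=1$ and $x_1=\min\{L,\sqrt2\}$. If $L>2$, let $s=2$, $x_2=\min\{L,y_*\}$, and $x_1=\sqrt{2(x_2-1)}$. Set $r_b=\lceil x_b/\beta\rceil\le m$, and put
\[
 u_0=1,\qquad u_b=\beta r_b-b\quad(1\le b\le s),\qquad u_{s+1}=0.
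\]
For small $\beta$, the $u_b$ are strictly decreasing.

Let the calibration scores and the only null score $S_i$ be a uniformly random permutation of $-1,\ldots,-N$. Give $r_0-1$ alternatives the score $0$. For $1\le b\le s$, let group $b$ consist of $r_b-r_{b-1}$ alternatives with score $-(b+3/2)$. The remaining alternatives have score $-(N+1)$, so they have $NQ_j=n+U>L$.

Suppose $U\in(u_{b+1},u_b]$ and $A_i\le b$, where $0\le b\le s$. Then exactly $r_b$ tests, including the null, have $NQ_j\le b+U\le\beta r_b$. Each later group $b'$ has $NQ_j=b'+U>\beta r_{b'}$. Thus $R=r_b$ and the null is rejected. Since $\PP(A_i\le b)=(b+1)/N$,
\begin{equation}\label{eq:lowerk}
 \FDR\ge\frac\alpha m\sum_{b=0}^s(u_b-u_{b+1})\frac{b+1}{\beta r_b}.
\end{equation}
As $m\to\infty$, we have $\beta\to0$ and $\beta r_b\to x_b$. The sum tends to $\phi(x_1)$ if $s=1$, and to $\psi(x_2)$ if $s=2$. In either case the limit is $\kappa(L)$.
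\end{proof}

\subsection{Sharpness in Theorem~\ref{thm:sqrt}}\label{app:lowers}
\begin{proof}
Fix $\eta\in(0,1/10)$, and let $M$ be large. Implied constants depend only on $\eta$. Put $K=\lfloor2\sqrt{(1-\eta)\log M}\rfloor$, and define
\begin{align*}
 u_0&=1,& u_j&=u_{j-1}(1-j/K)\quad(1\le j\le K),\\
 F_{K-1}&=3\alpha/2,& F_{j-1}&=\eta u_jF_j\quad(1\le j<K).
\end{align*}
Both $F_j$ and $u_jF_j$ increase in $j$ for $j<K$. Also,
\[
 \sum_{j=1}^{K-1}\log\frac1{u_j}=\sum_{k=1}^{K-1}k\log\frac Kk=\frac{K^2}4+O(K).
\]
It follows that $F_0/\alpha\ge M^{-1+\eta/2}$ for large $M$. Thus $NF_j$ and $mu_jF_j/\alpha$ are at least $M^{\eta/2}$ for every $j<K$. The nondecreasing integers $r_j=\lceil(1+\eta)^2mu_jF_j/\alpha\rceil$ therefore satisfy
\begin{equation}\label{eq:crit}
 (1+\eta)^2u_jF_j\le q_{r_j}\le(1+\eta)^3u_jF_j.
\end{equation}
Since $u_{K-1}\le1/K$, we have $r_{K-1}/m\to0$.

Let the calibration scores and the only null score $S_i$ be i.i.d.\ on $\{0,-1,\ldots,-K\}$, with $\PP(S_i\ge-j)=F_j$ for $j<K$. Give $r_0-1$ alternatives the score $0$, give $r_j-r_{j-1}$ alternatives the score $-j$ for $1\le j<K$, and give the rest the score $-K$. Let $X_j$ count the calibration scores that are at least $-j$, and put $X_{-1}=F_{-1}=0$. By Chebyshev's inequality, the event
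\[
 \cE=\{(1-\eta)NF_j\le X_j\le(1+\eta)NF_j-1\text{ for }0\le j<K\}
\]
has probability $1-O(KM^{-\eta/2})$.

A test with score $-j$, where $j<K$, receives the value $Q^{(j)}=\{(1-U)X_{j-1}+U(X_j+1)\}/N$. On $\cE$,
\[
 (1-\eta)UF_j\le Q^{(j)}\le(1+\eta)(F_{j-1}+UF_j).
\]
Put $\lambda=(1+\eta)^3/(1-\eta)$. By (\ref{eq:crit}), $Q^{(j)}\le q_{r_j}$ when $U\le u_j$, and $Q^{(j)}>q_{r_j}$ when $U>\lambda u_j$. Tests with score $-K$ have values at least $(1-\eta)3\alpha/2>\alpha$.

Hence, on $\cE\cap\{\lambda u_{j+1}<U\le u_j\}\cap\{S_i\ge-j\}$, the null is rejected and $R=r_j$. These events are disjoint for different $j$, and the three factors of each are independent. Therefore
\begin{align*}
 \FDR&\ge\PP(\cE)\sum_{j=0}^{K-1}(u_j-\lambda u_{j+1})_+\frac{F_j}{r_j}
 \ge\frac\alpha m\,\frac{\PP(\cE)}{(1+\eta)^3}\sum_{j=0}^{K-1}\Bigl(1-\lambda\frac{u_{j+1}}{u_j}\Bigr)\\
 &=\frac\alpha m\,\frac{\PP(\cE)}{(1+\eta)^3}\Bigl\{K-\frac{\lambda(K-1)}2\Bigr\}.
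\end{align*}
Divide by $(\alpha/m)\sqrt{\log M}$, let $M\to\infty$, and then let $\eta\downarrow0$. The resulting lower bound is one.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:nominal}}\label{app:nominal}
\begin{proof}
The upper bounds follow from $\pi_0\le1$ and $M\le m$. For the lower bounds, we replace the lowest-scoring alternatives in each construction by nulls.

In Appendix~\ref{app:lowerk}, take $x_2=y_*$, and fix a small $\beta$ and $m\ge r_2$. There are now $m_0=m-r_2+1$ nulls. Let their scores and the calibration scores be a uniformly random permutation of $-1,\ldots,-(n+m_0)$. Let $n\to\infty$ with $\alpha=\beta m/N$. A given null takes each of the three largest values with probability $1/(n+m_0)$. Given such an event, all other nulls have $A_j>\beta m$ with probability tending to one, and the earlier analysis applies. Thus the lower limit of $\FDR/\alpha$ is at least $\pi_0$ times the sum in (\ref{eq:lowerk}). Let $m\to\infty$ and then $\beta\to0$.

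In Appendix~\ref{app:lowers}, take $\alpha=m^{-2}$ and $n=m^3$, so that $M=m$. There are now $m-r_{K-1}+1$ independent nulls, so $\pi_0\to1$. For a given null, all the others have score $-K$ with probability at least $1-3/(2m)$. On that event the earlier analysis applies. Summing over the nulls completes the proof.
\end{proof}

\section{Exact calculations for the common draw}\label{app:common}
\begin{proof}[Proof of Proposition~\ref{prop:three}]
The critical values for $N\bQ$ are $1/2$, $1$, and $3/2$, and the alternative with score $2$ has $NQ_j=U$. The null $i$ can be rejected only if $A_i\in\{0,1\}$. Let $Z\sim\mathrm{Bin}(30,1/15)$ count the calibration and null scores above $14/15$. Given $Z$, each value of $A_i$ has probability $1/30$. The other alternative has $A_j=Z-1$ if $A_i<Z$, and $A_j=Z$ otherwise. Averaging the false discovery proportion over $U$ gives
\[
 \begin{array}{c|ccc}
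 &Z\le1&Z=2&Z\ge3\\ \hline
 A_i=0&1/3&1/6+1/4&1/2\\
 A_i=1&1/6&1/6&0
 \end{array}
\]
Thus $\FDR=\{1+\PP(Z=2)/6\}/60$, while $\pi_0\alpha=1/60$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:simes}]
Put $\xi_b=\beta\,\#\{j:A_j=b\}$ for $0\le b\le n$, and extend this sequence with period $N$. All interleavings of calibration and test scores are equally likely, so its law is shift invariant. Its sum over one period is $L<N$. Hence
\[
 Y_b=\sup_{k\ge0}(\xi_b+\cdots+\xi_{b+k}-k)
\]
is nonnegative and periodic in $b$, and the supremum is attained at some $k<N$. BH makes a rejection exactly when $U\le Y_0$. Since $Y_b=\xi_b+(Y_{b+1}-1)_+$, summing over a period gives $\sum_b\min\{Y_b,1\}=L$. Shift invariance now yields $\FDR=\EE\min\{Y_0,1\}=L/N=\alpha$.
\end{proof}

\end{document}
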